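# The Sample Complexity of Adversarially Robust Learning on Concentrated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diochnos, Mahloujifar and Mahmoody showed that concentration of measure makes robust learning exponentially expensive under the error-region risk. They asked whether something similar holds for the corrupted-input risk, and when a classifier of small total adversarial risk can be learned. We study both questions for data in $\mathbb R^n$ whose two classes are unknown concentrated distributions. There is no concept class. The learner faces Euclidean perturbations of size $b\le s$ and competes with the best classifier at size $b+s$.

We first determine the sample complexity when each class is the image of an $n$-dimensional Gaussian under an arbitrary 1-Lipschitz map. It is $s^{\Theta(n/s^2)}$ throughout the range $C\le s\le\sqrt n/C$. Thus it is exponential for constant $s$, and polynomial exactly when $s=\Omega(\sqrt n)$. For generators of any latent dimension, $n^{O(n/s^2)}$ samples suffice, even under hybrid poisoning and evasion attacks.

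We then prove that general normal Lévy families are much harder. They require $\exp(\widetilde\Omega(\min\{n,n^2/s^4\}))$ samples, which is nearly exponential up to $s=n^{1/4}$. Under a spectral gap alone, $\exp(\Omega(n/\log n))$ samples are needed up to $s$ of order $\sqrt{n/\log n}$. All the lower bounds hold for both risks, on instances that have a perfectly robust classifier.

## 1 Introduction

A classifier is adversarially robust if its predictions stay correct when test instances are slightly perturbed. A learner may fail to produce such a classifier because none exists, or because the training set is too small to identify one. This paper is about the second obstacle.

**Two adversarial risks.** Let $c^*$ be the ground truth, and let $\tilde x$ be a perturbation of $x$. The *error-region* risk charges a hypothesis $h$ when $h(\tilde x)\ne c^*(\tilde x)$. The *corrupted-input* risk charges it when $h(\tilde x)\ne c^*(x)$.

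Diochnos, Mahloujifar and Mahmoody [7] proved exponential lower bounds for the first risk on concentrated input spaces. Their hard instances rely on perturbations that change the true label. They left open the corrupted-input case. It includes the situation usually assumed for images, where small perturbations preserve the label and the two risks agree.

**Known bounds for corrupted inputs.** Most known results say that robustness costs little data.

- For a mixture of two Gaussians, Schmidt et al. [21] found an overhead of order $\sqrt n$.
- Every VC class is robustly learnable [18]. Montasser [17] and Hanneke and Shaeiri [11] recently showed that the ordinary PAC rates suffice.
- Bubeck, Price and Razenshteyn [5] bounded the sample complexity by the logarithm of a covering number of the distribution family. For data generated by a neural network, their bound grows with the number of weights.

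Each of these results starts from a model of bounded size. With no assumption, exponentially many samples are needed, since the words of an error-correcting code can be labeled arbitrarily (see, e.g., [14]). That example is far from concentrated.

**Concentrated classes.** If the whole input distribution is concentrated and the labels are balanced, no classifier resists perturbations much larger than the concentration scale. Lange, Marcussen and Vasilyan [14] study Gaussian inputs below that scale. Above it, the natural assumption is that *each class* is concentrated, as in [8, 6]. The standard example is a Lipschitz generative model [9]. So we ask:

> *Suppose each class is concentrated and a robust classifier exists. How many samples does it take to find one?*

### 1.1 Our Contribution

We scale distances so that Lipschitz functions fluctuate by $O(1)$ within a class. A standard Gaussian then has norm about $\sqrt n$. To obtain the convention of [7], multiply all distances by $\sqrt n$.

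**Result 1: the sample complexity for Lipschitz generators.** Suppose each class is a 1-Lipschitz image of an $n$-dimensional Gaussian. We prove that the sample complexity is
$$s^{\Theta(n/s^2)}.$$
This is $2^{\Theta(n)}$ for constant $s$, and $n^{\Theta(1/\rho^2)}$ for $s=\rho\sqrt n$ with $\rho$ a small constant. In particular, it is superpolynomial whenever $s=o(\sqrt n)$.

The lower bound gives the corrupted-input analogue asked for in [7]. The upper bound locates the exact threshold for polynomial sample complexity in this model. It does not depend on the size of the generator. With $n$ in place of $s$ in the base, it does not depend on the latent dimension either.

The upper bound also holds under hybrid attacks: poisoning a $\lambda$ fraction of the sample adds only $2\lambda$ to the risk. By contrast, in the setting of [7] an inverse polynomial $\lambda$ rules out learning.

**Result 2: concentration alone is much weaker.** Lipschitz images of Gaussians are the usual examples of normal Lévy families, so one might expect Result 1 to hold for all such families. It does not. For normal Lévy classes we prove a lower bound of
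$$\exp\Big(\Omega\Big(\min\Big\{\frac n{\log n},\frac{n^2}{s^4\log^2n}\Big\}\Big)\Big).$$
At $s=n^{1/4}$ this is $\exp(\widetilde\Omega(n))$, whereas $\exp(\widetilde O(\sqrt n))$ samples suffice for every Lipschitz generator. As a geometric consequence, some measure with Gaussian concentration is far from all Lipschitz images of Gaussians, even those with Lipschitz constant $n^{1/4}/\log^2 n$.

Both lower bounds have two steps. **(I)** We hide the label in the sign of a random trigonometric map with many frequencies. **(II)** We choose the frequencies so that the map is Lipschitz and the classes stay far apart. Result 1 uses sparse integer frequencies. Result 2 uses a dense lattice packing, which has exponentially many vectors within a constant factor of the shortest length.

**Sources of the techniques.** The reduction from covers to robust learning, and the extra coordinate that makes ordinary learning trivial, come from [5]. Hermite truncation is classical. Bizeul and Klartag [3] use it to study the entropy and learnability of scalar Lipschitz functions. Our reduction of the latent dimension adapts the random substitution of Ghazi, Kamath and Raghavendra [10]. Random trigonometric features appear in [20]. Khot and Naor [13] used flat tori from dense lattices to prove nonembeddability theorems, and Haviv and Regev [12] embedded tori using Gaussians.

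**Remark 1.1 (Scope).** Our upper bounds concern samples and not running time. We have no matching upper bound for Result 2. Unlike in [7], the input distribution is unknown to the learner. This is essential for our hard instances, in which the marginal and one labeled example determine all labels.

## 2 Defining Robust Learning without a Concept Class

**Notation.** We write $|\cdot|$ for the Euclidean or Hilbert norm, and $A_r=\{x:|x-a|\le r\text{ for some }a\in A\}$. The letters $c,C$ denote positive universal constants that may change between uses, and $n$ is sufficiently large. Classifiers are Borel maps $h:\mathbb R^n\to\{\pm1\}$. The sets considered below are analytic, hence measurable for every completed Borel probability measure. Learners may be randomized.

**Definition 2.1 (Adversarial risk).** For a distribution $P$ on $\mathbb R^n\times\{\pm1\}$, let
$$\mathsf{Risk}_b(h,P)=\Pr_{(x,y)\sim P}\big[\exists\tilde x:\ |\tilde x-x|\le b,\ h(\tilde x)\ne y\big],\qquad \mathsf{Opt}_b(P)=\inf_h\mathsf{Risk}_b(h,P).$$
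The infimum is over all classifiers.

If $y=c^*(x)$, the error-region risk of $h$ differs from $\mathsf{Risk}_b(h,P)$ by at most $\mathsf{Risk}_b(c^*,P)$. The two risks are therefore equal when the ground truth is robust.

**Hybrid attacks.** A $\lambda$-poisoning adversary inspects a sample of size $m$ and replaces or deletes at most $\lambda m$ examples. In a hybrid attack [7], poisoning is followed by an evasion attack on the resulting hypothesis.

**Definition 2.2 (Robust learning with slack).** Let $\mathcal M$ be a set of probability measures on $\mathbb R^n$. A learner has *excess risk $\varepsilon$ with confidence $1-\delta$*, at budget $b$ and slack $s$, if the following holds. For every $P$ whose two class-conditional distributions lie in $\mathcal M$, with probability at least $1-\delta$ its output satisfies
$$\mathsf{Risk}_b(h,P)\le\mathsf{Opt}_{b+s}(P)+\varepsilon .$$
Under hybrid attacks, this must hold against every $\lambda$-poisoning adversary. We write $\mathsf m(\mathcal M,b,s)$ for the least sample size that achieves $\varepsilon=0.4$ and $\delta=0.1$ without poisoning.

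Comparison at a larger radius is standard [5, 1]. The main case to keep in mind is $s=b$.

## 3 Bounds for Robust Learning under Evasion and Hybrid Attacks

**Definition 3.1 (Concentrated classes).** All measures below are on $\mathbb R^n$ and have a mean of norm at most $2\sqrt n$.

- $\mathcal G_n(N)$ consists of the laws of $F(g)$, where $g$ is standard Gaussian in $\mathbb R^N$ and $F$ is 1-Lipschitz. We put $\mathcal G_n=\bigcup_N\mathcal G_n(N)$.
- $\mathcal L_n$ consists of the measures for which $\Pr[f\ge\mathbb Ef+t]\le e^{-t^2/2}$ for all 1-Lipschitz $f$ and all $t\ge0$. Up to constants, this is the normal Lévy condition.
- $\mathcal P_n$ consists of the measures satisfying the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for all smooth $f$.

**Examples.** Gaussian concentration and the Gaussian Poincaré inequality give $\mathcal G_n\subseteq\mathcal L_n\cap\mathcal P_n$. After centering and scaling, $\mathcal G_n$ contains the uniform distribution on a cube and the output distribution of any Lipschitz network with Gaussian input.

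**Theorem 3.2 (Robust learning on concentrated data).** *There is a universal constant $C_0$ such that the following hold for $C_0\le s\le\sqrt n/C_0$ and $0\le b\le s$.*

1. *Lipschitz generators:*

   (a) **Tight bound.** $\mathsf m(\mathcal G_n(n),b,s)=s^{\Theta(n/s^2)}$.

   (b) **Any latent dimension.** $s^{\Omega(n/s^2)}\le\mathsf m(\mathcal G_n,b,s)\le n^{O(n/s^2)}$.

   (c) **Hybrid attacks.** *Let $H$ be the upper bound in (a) or (b), and let $e^{-s^2/1000}\le\varepsilon<1$. For the corresponding class, $O\big((H+\log\frac1{\varepsilon\delta})/\varepsilon^2\big)$ samples give excess risk $\varepsilon+2\lambda$ with confidence $1-\delta$ under $\lambda$-poisoning. This holds for every $b\ge0$.*

2. *Concentration alone:*

   (a) **Normal Lévy classes.** $\log\mathsf m(\mathcal L_n,b,s)=\Omega\big(\min\{n/\log n,\ n^2/(s^4\log^2n)\}\big)$.

   (b) **Spectral gap.** *If $s\le c\sqrt{n/\log n}$, then* $\log\mathsf m(\mathcal P_n,b,s)=\Omega(n/\log n)$.

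*The lower bounds hold for instances whose ground truth has zero risk at budget $b+s$, so they also apply to the error-region risk. When $b>0$, the fixed classifier $\operatorname{sign}(x_1)$ has zero ordinary risk on these instances.*

We first prove quantitative lower bounds (Lemmas 3.5 and 3.6), then quantitative upper bounds (Lemmas 3.7 and 3.8), and then derive the theorem.

### 3.1 Lower bounds

**Definition 3.3 (Hard classes).** The set $\mathcal M$ is *$(\Delta,m)$-hard* if, for every learner using $m$ samples, there are $Q_+,Q_-\in\mathcal M$ with two properties.

- Their supports lie in $\{x:x_1=0,\ |x|\le\sqrt n\}$ and are at distance at least $\Delta$.
- For uniform $y$ and $x\sim Q_y$, the learner's expected ordinary error is at least $0.49$.

The next lemma is step (I).

**Lemma 3.4 (A hidden sign).** *Let $u$ be a random variable. Let $\Phi_1(u),\dots,\Phi_q(u)$ be unit vectors in $\ell_2$ with $\mathbb E\langle\Phi_j(u),w\rangle^2\le|w|^2/D$ for all $j$ and $w$. Put $f(u)=(\langle g_j,\Phi_j(u)\rangle)_{j\le q}$, where the $g_j$ are independent standard Gaussian sequences.*

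*Draw independent copies $u_1,\dots,u_m,u$ and an independent uniform sign $y$. If $m\le10^{-6}D/q$, then every guess of $y$ from $(u_i,f(u_i))_{i\le m}$ and $(u,yf(u))$ is wrong with probability at least $0.499$.*

*Proof.* Let $\Pi_j$ be the orthogonal projection onto the span of $\Phi_j(u_1),\dots,\Phi_j(u_m)$. Put
$$a_j=|\Pi_j\Phi_j(u)|^2,\qquad v_j=\langle g_j,\Pi_j\Phi_j(u)\rangle .$$
Summing the hypothesis over an orthonormal basis of the span gives $\mathbb Ea_j\le m/D$. Hence $\mathbb E|v|^2=\sum_j\mathbb Ea_j\le10^{-6}$.

Given the training pairs and $u$, the vector $f(u)$ has law $N(v,\Sigma)$ with $\Sigma=\operatorname{diag}(1-a_j)$. Guessing $y$ means distinguishing $N(v,\Sigma)$ from $N(-v,\Sigma)$.

Except with probability $2\cdot10^{-6}$, every $a_j$ is at most $1/2$. In that case Pinsker's inequality bounds the total variation distance between the two laws by $\sqrt2|v|$. So the expected distance is at most $2\cdot10^{-6}+\sqrt2\cdot10^{-3}<0.002$, and the error is at least $(1-0.002)/2$. ∎

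**Trigonometric features.** Let $L\subset\mathbb R^d$ be a lattice with dual $L^*$, and let $u$ be uniform on the torus $\mathbb R^d/2\pi L^*$. For a symmetric probability distribution $p$ on $L$ with finite moments, define the unit vector
$$\Phi(u)=\big(\sqrt{p_\xi}\cos\langle\xi,u\rangle,\ \sqrt{p_\xi}\sin\langle\xi,u\rangle\big)_{\xi\in L}.$$
With $\xi\sim p$, direct computation gives
$$\langle\Phi(u),\Phi(u')\rangle=\mathbb E\cos\langle\xi,u-u'\rangle,\quad |\partial_v\Phi|^2=\mathbb E\langle\xi,v\rangle^2,\quad |\partial_v\partial_{v'}\Phi|^2=\mathbb E\langle\xi,v\rangle^2\langle\xi,v'\rangle^2.\tag{1}$$
Grouping $\xi$ with $-\xi$ and using orthogonality of characters gives
$$\mathbb E_u\langle\Phi(u),w\rangle^2\le|w|^2\max_\xi p_\xi.\tag{2}$$

We use the following deviation inequality [16]. Let $G$ have $q$ rows and independent standard Gaussian entries. Let $T$ lie in the ball of radius $R_T$ about the origin, and let $\omega(T)=\mathbb E\sup_{w\in T}\langle g,w\rangle$ be its Gaussian width. For $t\ge1$, with probability at least $1-2e^{-t^2}$,
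$$\sup_{w\in T}\big||Gw|-\sqrt q\,|w|\big|\le C\big(\omega(T)+tR_T\big).\tag{3}$$
By passing to finite subsets, this also applies to the smoothly parametrized subsets of $\ell_2$ used below.

**Lemma 3.5 (Hard Lipschitz generators).** *Let $d=\lfloor n/2\rfloor-1$ and $1\le k\le d$. Then $\mathcal G_n(n)$ is $(c\sqrt{d/k},m)$-hard for every $m\le10^{-6}(2d/k)^k/d$.*

*Proof.* Take $L=\mathbb Z^d$, and represent $u$ as a uniform point of $U=[-\pi,\pi]^d$. Let $p$ be uniform on the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. Their number $D$ satisfies $(2d/k)^k\le D\le3^d$.

Put $\sigma^2=k/d$. For a unit vector $v$,
$$\mathbb E\langle\xi,v\rangle^2=\sigma^2,\qquad \mathbb E\langle\xi,v\rangle^4\le3\,\mathbb E\Big(\sum_{i:\xi_i\ne0}v_i^2\Big)^2\le3\sigma^2.$$
In particular $\Phi$ is $\sigma$-Lipschitz. Let $f=G\Phi$, where $G$ has $d$ rows.

*The map is Lipschitz at almost all points.* Fix $u$. For $0<a\le2\pi\sqrt d$ and $|v|=1$, put
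$$\psi(a,v)=\frac{\Phi(u+av)-\Phi(u)}a=\int_0^1\partial_v\Phi(u+tav)\,dt .$$
The first expression shows that $|\psi|\le\sigma$ and that $\psi$ is $\sigma$-Lipschitz in $v$. The second, together with (1), gives $|\partial_a\psi|\le\sqrt3\sigma/2$. So $\psi$ is $\sqrt2\sigma$-Lipschitz.

The domain of $\psi$ is a subset of $\mathbb R^{d+1}$ of Gaussian width $O(\sqrt d)$. By the Sudakov–Fernique inequality, its image has width $O(\sigma\sqrt d)=O(\sqrt k)$.

Apply (3) with $t=2\sqrt d$ to this image and to $\{\Phi(u)\}$. For a universal $C_1$, the map $F_0=f/(C_1\sqrt k)$ then satisfies
$$|F_0(u)|\le\sqrt d\quad\text{and}\quad|F_0(u')-F_0(u)|\le|u'-u|\ \text{ for all }u'\in U,\tag{4}$$
except with probability $4e^{-4d}$. Call $u$ *good* if (4) holds.

For each $G$, the map $F_0$ is 1-Lipschitz on the good points. Extend this restriction by Kirszbraun's theorem, and project onto the ball of radius $\sqrt d$. The result is a 1-Lipschitz map $F:U\to\mathbb R^d$ that equals $F_0$ at every good point.

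*The two classes.* Put $r=\sqrt{d/2}/(C_1\sqrt k)$ and
$$F^+(u)=\big(F(u),\ \max\{r-|F(u)|,0\}\big).$$
This map is $\sqrt2$-Lipschitz, and $|F^+|\ge r/\sqrt2$ everywhere. Let $Q_y$ be the law of
$$z_y(u)=\tfrac15\big(0,\ u,\ yF^+(u)\big),$$
padded with a zero coordinate if necessary. Then $|z_y|\le\sqrt n$.

Applying the normal distribution function to each coordinate expresses $u$ as a $\sqrt{2\pi}$-Lipschitz image of a Gaussian in $\mathbb R^d$. Since $z_y$ is $(\sqrt3/5)$-Lipschitz and $\sqrt{6\pi}<5$, we have $Q_y\in\mathcal G_n(n)$. For all $u,u'$,
$$\sqrt2\,r\le2|F^+(u)|\le|F^+(u)+F^+(u')|+\sqrt2\,|u-u'|\le5\sqrt3\,|z_+(u)-z_-(u')| .$$
So the supports are at distance at least $r/7$.

*The error.* Consider an ideal experiment with random $G$. Its training points are built from $F_0$ in place of $F$, and its test point is $\frac15(0,u,yF_0(u),0)$. By (2) and Lemma 3.4, the learner errs with probability at least $0.499$.

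The ideal and real experiments coincide if all $m+1$ latent points are good and the test point has $|F_0(u)|\ge r$. Since $f(u)\sim N(0,I_d)$, Chebyshev's inequality shows that this fails with probability at most $4(m+1)e^{-4d}+8/d=o(1)$. Hence for some fixed $G$, with probability at least $0.49$ the experiments coincide and the learner errs. ∎

The second construction uses three classical facts.

- **(Lattices.)** By the Minkowski–Hlawka theorem, some lattice $L\subset\mathbb R^d$ has minimum distance $1$ and covolume at most the volume of the unit ball. That volume is at most $(2\pi e/d)^{d/2}$. By [2], the covering radius of $L^*$ is then at most $d$.
- **(Poincaré implies transport [4].)** Suppose $\mu$ satisfies the Poincaré inequality with constant $1$. Then every $\nu$ has a coupling with $\mu$ for which $\mathbb E\min\{|x-x'|,|x-x'|^2\}\le C\,\mathrm{KL}(\nu\|\mu)$. For singular $\mu$, this follows by convolving both measures with a small Gaussian and passing to the limit.
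- **(Transport implies concentration [15, Chapter 6].)** The property "$W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$" is preserved under products, and it implies the tail bound defining $\mathcal L_n$. Here $W_2$ is the quadratic Wasserstein distance.

**Lemma 3.6 (Hard tori).** *Let $4\log n\le d\le cn/\log n$ and $m\le10^{-6}e^d/n$. Then $\mathcal P_n$ is $(c\sqrt d,m)$-hard, and $\mathcal L_n$ is $(\Delta,m)$-hard with $\Delta^2=cn/(\sqrt d\log n)$.*

*Proof.* Take the lattice $L$ above. The nonzero Laplace eigenvalues of $\mathbb R^d/2\pi L^*$ are $|\xi|^2\ge1$, for $\xi\in L\setminus\{0\}$. So the torus satisfies the Poincaré inequality with constant $1$. Each of its points has a representative of norm at most $2\pi d$.

*The frequencies.* Put $\sigma^2=e^3/d$, and let $p_\xi$ be proportional to $e^{-|\xi|^2/2\sigma^2}$. Poisson summation gives
$$Z(a):=\sum_{\xi\in L}e^{-|\xi-a|^2/2\sigma^2}=\frac{(2\pi\sigma^2)^{d/2}}{\det L}\sum_{\eta\in L^*}e^{-2\pi^2\sigma^2|\eta|^2}\cos\big(2\pi\langle\eta,a\rangle\big).$$
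Thus $Z(a)\le Z(0)$ and $Z(0)\ge e^d$. It follows that
$$\max_\xi p_\xi\le e^{-d},\qquad \mathbb Ee^{\langle\xi,v\rangle}=e^{\sigma^2|v|^2/2}\,\frac{Z(\sigma^2v)}{Z(0)}\le e^{\sigma^2|v|^2/2}.$$
By (1), unit vectors $v,v'$ therefore satisfy $|\partial_v\Phi|\le\sigma$ and $|\partial_v\partial_{v'}\Phi|\le C\sigma^2$.

Poisson summation also shows that $\mathbb E\cos\langle\xi,u\rangle$ is a positive multiple of $\sum_{\eta\in L^*}e^{-\sigma^2|u-2\pi\eta|^2/2}$. In particular it is positive, so
$$|\Phi(u)+\Phi(u')|\ge\sqrt2\quad\text{for all }u,u'.\tag{5}$$

*One block.* Let
$$T=\{\sigma^{-1}\partial_v\Phi(u):|v|=1\}\cup\{\Phi(u)+\Phi(u')\},$$
where $u,u'$ range over the torus. This set lies in the ball of radius $2$. Each of its two parts is an $O(1)$-Lipschitz image of a subset of a ball of radius $O(d)$ in $\mathbb R^{2d}$. So its covering number at scale $a\le2$ is at most $(Cd/a)^{2d}$. Dudley's inequality gives $\omega(T)=O(\sqrt{d\log d})$.

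Let $G$ have $q=\lceil C_2d\log d\rceil\le n-1$ rows, with $C_2$ large. By (3), with probability at least $1-2e^{-d}$,
$$\big||Gw|/\sqrt q-|w|\big|\le0.1\quad\text{for all }w\in T.\tag{6}$$
Put $R=1/\sigma=\Theta(\sqrt d)$ and $F=R\,G\Phi/(2\sqrt q)$. The coefficients of this trigonometric series decay rapidly, so almost surely it can be differentiated termwise. When (6) holds, $F$ is 1-Lipschitz, and by (5),
$$|F(u)|\le R,\qquad |F(u)+F(u')|\ge R/2\quad\text{for all }u,u'.\tag{7}$$
The laws of $(0,\pm F(u))$, padded with zeros, therefore lie in $\mathcal P_n$. Their supports are at distance at least $R/2$.

*Many blocks.* The law $\mu$ of $F(u)$ has support of diameter at most $2R$. For $0\le t\le2R$ we have $t^2\le2R\min\{t,t^2\}$. The second classical fact then gives
$$W_2^2(\nu,\mu)\le CR\,\mathrm{KL}(\nu\|\mu)\quad\text{for all }\nu.$$
Take $B=\lfloor(n-1)/q\rfloor$ independent copies $F_1,\dots,F_B$, and independent uniform torus points $u^1,\dots,u^B$. Let $Q_y$ be the law of
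$$y\,\frac{c_1}{\sqrt R}\,\big(0,F_1(u^1),\dots,F_B(u^B)\big),$$
padded with zeros, where $c_1$ is a small constant.

Suppose (6) holds in every block. Each rescaled block satisfies $W_2^2\le2\,\mathrm{KL}$, so $Q_\pm\in\mathcal L_n$ by the third classical fact. By (7), their supports lie in the ball of radius $c_1\sqrt{BR}\le\sqrt n$. The squared distance between the supports is at least
$$c_1^2BR/4\ge cn/(\sqrt d\log n).$$

*The error.* In both constructions, an example is a fixed multiple of $yf(u)$, where $f$ is as in Lemma 3.4. It has at most $n$ coordinates, and $D=e^d$ by (2). Averaged over the matrices, the learner's error is therefore at least $0.499$.

Condition (6) fails in some block with probability at most $2ne^{-d}=o(1)$. So some choice of matrices satisfies (6) in every block and gives error at least $0.49$. ∎

### 3.2 Upper bounds

Call $\mu$ and $\nu$ *$(r,\beta)$-close* if $\mu(A)\le\nu(A_r)+\beta$ and $\nu(A)\le\mu(A_r)+\beta$ for all $A$. This holds if some coupling keeps the two points within distance $r$ with probability at least $1-\beta$. Both parameters add when such relations are chained. An *$(r,\beta)$-cover* of $\mathcal M$ is a finite set $\mathcal N$ of measures such that each member of $\mathcal M$ is $(r,\beta)$-close to a member of $\mathcal N$.

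**Lemma 3.7 (Covering Lipschitz generators).** *Let $20\le r\le\sqrt n$. Then $\mathcal G_n(n)$ has an $(r,1/8)$-cover with $\log|\mathcal N|\le r^{O(n/r^2)}$, and $\mathcal G_n$ has one with $\log|\mathcal N|\le n^{O(n/r^2)}$.*

*Proof.* Let $\mu$ be the law of $F(g)$, and write $F=\sum_jF_j$ according to Hermite degree. The derivative of $F$ has rank at most $n$ and operator norm at most $1$. Hence
$$\sum_jj\,\mathbb E|F_j|^2=\mathbb E\|\nabla F\|_{\mathrm{HS}}^2\le n,\qquad\mathbb E|F|^2\le5n.\tag{8}$$
Put $k=\lceil1600n/r^2\rceil$.

*Latent dimension $n$.* By (8), truncation at degree $k$ changes $F$ by at most $r/20$ in $L^2$. The truncation lies in a ball of radius $\sqrt{5n}$, in a Hilbert space of dimension $n\binom{n+k}k$.

Take a 1-net of this ball. Some member of the net is within $r/10$ of $F$ in $L^2$. By Markov's inequality, its law is $(r/2,1/25)$-close to $\mu$. The net can be chosen so that the logarithm of its size is at most
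$$O(n\log n)\binom{n+k}k\le O(n\log n)\big(e(1+r^2)\big)^k=r^{O(n/r^2)}.$$
Here we used that $n\le r^{O(n/r^2)}$ in the stated range.

*Any latent dimension $N$.* Put $\ell=n^3$, and let $M$ be an $N\times\ell$ standard Gaussian matrix. For $a\in\{\pm1\}^\ell$ define
$$F_M(a)=F(Ma/\sqrt\ell).$$
Let $\mu_M$ be the law of $F_M(a)$ for uniform $a$. For fixed $a,a'$, the two arguments of $F$ are standard Gaussians $g,g'$ with correlation $\tau=\langle a,a'\rangle/\ell$. We bound three quantities in expectation over $M$.

First, $\mathbb E|F_M(a)|^2\le5n$.

Second, (8) and the inequality $1-\tau^j\le j(1-\tau)$ give $\mathbb E|F(g)-F(g')|^2\le2(1-\tau)n$. For neighboring $a,a'$, this bound is $4n/\ell$. Summing over the $\ell$ directions, the Fourier–Walsh coefficients satisfy
$$\mathbb E\sum_S|S|\,|\widehat{F_M}(S)|^2\le n .$$

Third, partition the ball of radius $100\sqrt n$ into cells of diameter at most $1$, and let its complement be one more cell. The number $J$ of cells satisfies $\log J=O(n\log n)$. Cells of $\mu$-measure zero almost surely get no $\mu_M$-mass, so we omit them. Gaussian hypercontractivity [19, Chapter 11] gives
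$$\Pr[F(g)\in A,\ F(g')\in A]\le\mu(A)^{2/(1+|\tau|)}.$$
Therefore the $\chi^2$-divergence between the cell probabilities satisfies
$$\mathbb E\sum_A\frac{\mu_M(A)^2}{\mu(A)}-1\le\mathbb E_\tau\sum_A\mu(A)^{1-\frac{2|\tau|}{1+|\tau|}}-1\le\mathbb E_\tau J^{2|\tau|}-1=O\Big(\frac{\log J}{\sqrt\ell}\Big)=o(1).$$
The second inequality is Hölder's. The estimate after it holds because $\sqrt\ell\,\tau$ is subgaussian.

By Markov's inequality, some $M$ meets all three bounds up to a factor of $4$. For this $M$, the measures $\mu$ and $\mu_M$ can be coupled to land in the same cell with probability $1-o(1)$. The unbounded cell has $\mu$-measure at most $5\cdot10^{-4}$. So $\mu$ and $\mu_M$ are $(1,1/100)$-close.

Now apply the truncation and net argument to $F_M$ on the discrete cube. The squared truncation error is at most $4n/k\le r^2/400$. The ball has radius $\sqrt{20n}$ and dimension at most $n(\ell+1)^k=n^{O(n/r^2)}$. We obtain an $(r/2+1,1/20)$-cover of the claimed size, and it does not depend on $N$. ∎

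**Lemma 3.8 (Learning from a cover).** *Let $0<\beta\le1/4$.*

1. *If $\mathcal M\subseteq\mathcal L_n$ has an $(s/8,1/4)$-cover and $\beta\ge e^{-s^2/576}$, then it has an $(s/2,\beta)$-cover that is no larger.*
2. *Given an $(s/2,\beta)$-cover $\mathcal N$ of $\mathcal M$, a sample of size $O\big(\beta^{-2}\log\frac{|\mathcal N|}{\beta\delta}\big)$ suffices for excess risk $7\beta+2\lambda$ with confidence $1-\delta$ under $\lambda$-poisoning. This holds for every budget and every norm.*

*Proof.* (1) Put $t=3\sqrt{\log(1/\beta)}\le s/8$. For $\mu\in\mathcal L_n$ we claim that
$$\mu(A)\ge\beta\ \Longrightarrow\ \mu(A_t)\ge1-\beta.\tag{9}$$
Indeed, the lower tail bound for the distance to $A$ shows that its mean is at most $\sqrt{2\log(1/\beta)}$. The upper tail bound then gives (9).

Replace each element of the cover by a member of $\mathcal M$ that is close to it, and discard the element if there is none. Every $\mu\in\mathcal M$ is now $(s/4,1/2)$-close to a chosen $\mu'$.

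If $\mu(A)\ge\beta$, then $\mu(A_t)\ge3/4$, so $\mu'(A_{t+s/4})\ge1/4$. Applying (9) to $\mu'$ gives $\mu'(A_{s/2})\ge1-\beta$. If $\mu(A)<\beta$, there is nothing to prove. The argument is symmetric in $\mu$ and $\mu'$.

(2) We follow [5]. List all labeled distributions $P'$ whose classes lie in $\mathcal N$ and for which $\Pr[y=1]$ is a multiple of $\beta$. For each one, fix $h_{P'}$ with
$$\mathsf{Risk}_{b+s/2}(h_{P'},P')\le\mathsf{Opt}_{b+s/2}(P')+\beta .$$
The learner returns the listed classifier with the fewest robust mistakes at budget $b$ on its sample.

Let $P'$ approximate $P$ in both classes and in the label probability. Apply closeness to the set of points that can be attacked with budget $a$, one label at a time. For all $h$ and $a$, this gives
$$\mathsf{Risk}_a(h,P)\le\mathsf{Risk}_{a+s/2}(h,P')+2\beta,$$
and the same holds with $P$ and $P'$ exchanged. Hence
$$\mathsf{Risk}_b(h_{P'},P)\le\mathsf{Opt}_{b+s/2}(P')+3\beta\le\mathsf{Opt}_{b+s}(P)+5\beta .$$
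By Hoeffding's inequality and a union bound, with probability $1-\delta$ all listed classifiers have clean empirical risk within $\beta$ of their true risk. Poisoning changes each mistake count by at most $\lambda m$. So the selection loses at most a further $2\beta+2\lambda$. ∎

### 3.3 Proof of Theorem 3.2

**Proving the upper bounds in Part 1.** Apply Lemma 3.7 with $r=s/8$, and then Lemma 3.8 with $\beta=\varepsilon/7$. For large $C_0$ we have $\beta\ge e^{-s^2/576}$. This proves (c). Taking $\varepsilon=0.4$, $\delta=0.1$ and $\lambda=0$ gives the upper bounds in (a) and (b).

**From hard classes to robust lower bounds.** Suppose one of our sets $\mathcal M$ is $(4s,m)$-hard. Given $Q_\pm$, let $P$ draw a uniform $y$ and $z\sim Q_y$, and output $(z+ybe_1,y)$. The translated classes are still in $\mathcal M$. Since $b\le s$, their supports are at distance at least
$$\sqrt{4b^2+16s^2}>2(b+s).$$
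So labeling each point by the nearer support gives a ground truth with zero risk at budget $b+s$. If $b>0$, then $\operatorname{sign}(x_1)=y$ on every example.

The adversary can erase the first coordinate. Thus $\mathsf{Risk}_b(h,P)$ is at least the ordinary error of $h$ on $Q_\pm$. Samples from $P$ can be simulated from labeled samples of $Q_\pm$. Hence every learner using $m$ samples has expected robust risk at least $0.49$ on some such $P$.

A learner meeting Definition 2.2 with $\varepsilon=0.4$ and $\delta=0.1$ would have expected risk at most $0.46$. So $m$ samples do not suffice.

**Proving the lower bounds in Part 1.** Use Lemma 3.5 with $k=\lfloor cn/s^2\rfloor$, where $c$ is small enough that the separation is at least $4s$ and $2d/k\ge s^2$. For large $C_0$ we have $k\ge8$.

We also have $s^k\ge n^2$. This is immediate if $s\ge n^{1/4}$, and otherwise it follows from $k=\Omega(\sqrt n)$. Therefore
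$$\mathsf m(\mathcal G_n,b,s)\ge\mathsf m(\mathcal G_n(n),b,s)\ge10^{-6}s^{2k}/n\ge s^k .$$

**Proving Part 2.** For (a), let $d_0=\min\{n/\log n,\ n^2/(s^4\log^2n)\}$ and $d=\lfloor cd_0\rfloor$, with $c$ small. If $d\ge4\log n$, Lemma 3.6 gives separation at least $4s$ and the lower bound $10^{-6}e^d/n\ge e^{d/2}$. Otherwise $d_0=O(\log n)$, and the bound $n^2$ just proved for $\mathcal G_n\subseteq\mathcal L_n$ is enough.

For (b), apply Lemma 3.6 with $d=\lfloor cn/\log n\rfloor$. ∎

## 4 Extensions

**Budgets larger than the slack.** The reduction in Section 3.3 works for every $b\le\sqrt n$, provided that $\Delta^2>4s(2b+s)$. If $s=o(\sqrt n)$, we can therefore use Lemma 3.5 with $k$ tending slowly to infinity. The upper bounds do not depend on $b$. So for every budget $b\le\sqrt n$, the quantity $\mathsf m(\mathcal G_n,b,s)$ is polynomial in $n$ if and only if $s=\Omega(\sqrt n)$.

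**Mixtures and more labels.** Suppose the data is a mixture of $\kappa$ members of $\mathcal G_n$, each carrying a label from a finite set $\mathcal Y$. In Lemma 3.8, list all choices of $\kappa$ cover elements, their labels, and their weights to precision $\beta/\kappa$. Part 1(c) then holds with $H$ replaced by $\kappa\big(H+\log(\kappa|\mathcal Y|/\varepsilon)\big)$.

**Arbitrary norms.** Let perturbations be measured in any norm $\|\cdot\|$, with the class $\mathcal G_n$ unchanged. Let $W=\mathbb E\|g\|$ for a standard Gaussian $g$ in $\mathbb R^n$. This is the "typical norm" against which [7] measures the budget.

**Claim 4.1.** *For every norm, every $b\ge0$, and $s=\rho W$ with $1/n\le\rho\le1$,*
$$\mathsf m(\mathcal G_n,b,s)\le\exp\big(O(\rho^{-2}\log^2n)\big).$$

*Proof.* Conditioning $g$ on its component along $x$ shows that $\|x\|\le2W|x|$.

If standard Gaussians $g,g'$ have correlation $\cos\theta$, then $\mathbb E\|F(g)-F(g')\|\le\theta W$. This is the Maurey–Pisier argument: integrate the derivative of $F$ along the rotation from $g$ to $g'$. Given the position, that derivative is a centered Gaussian with covariance at most $I_n$, so its expected norm is at most $W$.

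Now repeat the second half of Lemma 3.7 with cells of Euclidean diameter $\rho/8$. We still have $\log J=O(n\log n)$. Let $T_\eta$ be the operator that averages over resampling each bit of $a$ with probability $\eta$. The expected angle between $a$ and its resampled version is $O(\sqrt\eta)$. So we may replace the second of the three bounds by
$$\mathbb E\|F_M-T_\eta F_M\|=O(\sqrt\eta\,W).$$
Fix $M$ as before. Then $\mu_M$ is $(s/4,1/100)$-close to $\mu$ in the new norm.

Take $\eta=c\rho^2$. The part of $T_\eta F_M$ above degree $k$ has Euclidean $L^2$ norm $O(e^{-\eta k}\sqrt n)$. This is at most $c\rho$ for some $k=O(\rho^{-2}\log n)$. A net of precision $c\rho$ among polynomials of degree $k$ therefore contains a map within $s/100$ of $F_M$ in expected norm.

By Markov's inequality, the laws of the net elements form an $(s/2,1/20)$-cover with $\log|\mathcal N|\le n^{O(k)}$. Apply Lemma 3.8(2). ∎

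**Example.** For $\ell_p$ with fixed $p<\infty$, Claim 4.1 is tight up to one logarithm in the exponent. Here $W=\Theta_p(n^{1/p})$. The inequality $\|x\|_p\ge c\,n^{1/p-1/2}|x|$ holds on all of $\mathbb R^n$ when $p\ge2$. When $p<2$, Kashin's theorem gives it on a subspace of dimension $\lfloor n/2\rfloor$. Placing the instances of Lemma 3.5 there gives a lower bound of $n^{\Omega_p(1/\rho^2)}$ for $b\le s$ and $n^{-0.49}\le\rho\le c_p$.

For $\ell_\infty$ we have $W=\Theta(\sqrt{\log n})$. So at any constant slack, quasi-polynomially many samples suffice.

**Lévy families far from Gaussian images.** The gap between the two parts of Theorem 3.2 has a purely geometric form. Closeness is again Euclidean.

**Claim 4.2.** *Some $\mu\in\mathcal L_n$ is not $(n^{1/4},1/8)$-close to any image of a standard Gaussian, of any dimension, under a map with Lipschitz constant $K=n^{1/4}/\log^2n$.*

*Proof.* Suppose every $\mu\in\mathcal L_n$ is close to such an image $\nu$. The tail bound gives $\mathbb E_\mu|x|^2\le8n$, so $\nu$ has mass at least $5/8$ in the ball of radius $7\sqrt n$. It also has mass at least $3/4$ within $2K\sqrt n$ of its mean. Hence the mean has norm at most $9K\sqrt n$, and $\nu$ scaled by $1/(5K)$ lies in $\mathcal G_n$.

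Apply Lemma 3.7 with $r=(\log^2n)/5$ and scale back. This gives a $(2n^{1/4},1/4)$-cover of $\mathcal L_n$ with $\log|\mathcal N|\le\exp(O(n/\log^3n))$. By Lemma 3.8,
$$\log\mathsf m(\mathcal L_n,0,16n^{1/4})=O(n/\log^3n).$$
This contradicts the bound $\Omega(n/\log^2n)$ from Part 2(a) of Theorem 3.2. ∎

## 5 Conclusion and Open Questions

Robust learning on concentrated classes can require exponentially many samples under either risk, even when the ground truth is perfectly robust. For Lipschitz generators the cost is $s^{\Theta(n/s^2)}$, and it becomes polynomial exactly when the slack is a constant fraction of $\sqrt n$. Concentration alone does not explain this rate: normal Lévy families remain nearly exponentially hard up to $s=n^{1/4}$.

**Open questions.** Is $\exp(\widetilde\Theta(\min\{n,n^2/s^4\}))$ the true sample complexity for normal Lévy classes? We do not know whether it is polynomial, or even subexponential, when $s$ is a small constant times $\sqrt n$.

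For generators of unbounded latent dimension, our bounds match when $s\ge n^{\Omega(1)}$. For smaller $s$, they differ by a logarithm in the exponent.

Finally, for $\ell_\infty$ perturbations with constant slack, can the quasi-polynomial bound be made polynomial?
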